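# Differentially Private Bellman Equations: A Whole Value Function for the Price of One Value

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article determines, up to logarithmic factors in the privacy budget, how accurately the value function of a finite Markov decision process can be released. One mechanism releases all values under pure differential privacy. On every instance, its maximum error is at most half of the largest change that a single reward bonus of size polylog/ε can cause in a single value. No mechanism with a polylogarithmically smaller budget does better near that instance, even if it releases only one value. The result holds for general convex monotone Bellman equations, and the transitions may be private too. It implies that the whole learning curve of federated Q-learning can be broadcast with error equal to the sensitivity of one update, divided by ε, times logarithmic factors. The general mechanism takes exponential time. For tabular temporal difference learning with private rewards, we give a nearly linear-time algorithm.

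**Index Terms**—Differential privacy, dynamic programming, Q-learning, TD learning, federated learning, instance optimality

## 1 Introduction

Much of reinforcement learning (RL) consists of solving Bellman equations, either directly or through temporal difference (TD) learning and Q-learning. In a federated system, a master agent does this with data from many workers and broadcasts the result. The broadcast can reveal the workers' rewards.

Zeng, Lin, Yang and Liu [1] address this with differential privacy (DP) [2]. They perturb every broadcast of federated TD(λ) with Gaussian noise whose variance grows linearly with the number of iterations. Their work raises a basic question: how much accuracy must a value function lose for its rewards to stay private?

Two effects make this hard. One reward influences many values, so perturbing the values costs a power of the number of states. One value collects many rewards, so perturbing the rewards costs a power of the horizon. For a running sum, the binary tree mechanism avoids both costs by sharing partial sums. In a decision process, however, what can be shared depends on the optimal policy, which is itself private.

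We show that both costs can always be avoided. Our contributions are the following.

- We give one mechanism that releases the solution of any convex monotone Bellman equation with instance-optimal maximum error, up to logarithmic factors in the budget (Theorems 1 and 5).
- We deduce a private version of federated Q-learning. Relative to the sensitivity of one update, its error is polylogarithmic in the horizon and in the numbers of states, actions and iterations (Theorem 3).
- We obtain such a guarantee in nearly linear time for tabular TD learning with private rewards (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the main theorem. Section 5 treats learning, Section 6 gives lower bounds and an example, and Section 7 concludes.

## 2 Related Works

Reward privacy has been studied through noise on the iterates [1], [3] and noise on the reward table [4]. Our basic adjacency relation, a change of one reward, is the one in [4] and in the sensitivity calculation of [1]. The relation in [3] is stronger, and [1], [3] allow function approximation. Whole trajectories are protected in [5] by output perturbation and in [6] by noisy counts. These methods pay a polynomial factor in the horizon, the dimension or the number of iterations.

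For a real-valued statistic, error close to the local modulus of continuity is achieved by the inverse sensitivity mechanism [7], which refines smooth sensitivity [8]. For general vectors the radius of the modulus must grow polynomially with the dimension, as counting queries show [9]. For Bellman equations we make this growth polylogarithmic.

Deterministic decision processes are related to Sealfon's model of private edge weights [10], in which distances on a public tree can be released with polylogarithmic error. The closest work in method is [11], which releases all-pairs distances with error $\tilde O(\sqrt n/\epsilon)$ under pure DP. It privately selects shared edges and bounds the sensitivity of a score by flow capacities. Capacities were used for this purpose earlier in [12]. Here we halve the capacity repeatedly, in stochastic systems with cycles, and bound the cost of each halving by the local modulus.

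We also use the exponential mechanism [13], the linear programming view of dynamic programming [14], boosting from average to maximum error in the spirit of [15], and the dyadic blocks of [16], [17].

## 3 Problem Formulation

A trusted master serves $N$ workers with public weights $c^i>0$ that sum to one. Let $c_{\max}=\max_i c^i$. The state and action sets $\mathcal S,\mathcal A$ are finite, and $\gamma\in[0,1)$ is the discount factor. If worker $i$ has rewards $r^i(s,a)\in[0,1]$, the team's optimal action-value function $Q^*$ is the fixed point of

$$F_{s,a}(Q)=\sum_i c^ir^i(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\max_{a'}Q(s',a').\tag{1}$$

With one action, this is policy evaluation.

We treat a general operator $F=(F_1,\dots,F_n):\mathbb R^n\to\mathbb R^n$, all of which is private. Inequalities between vectors, the minimum $\wedge$ and the positive part $(\cdot)_+$ are taken entrywise. The $i$th unit vector is $e_i$.

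**Assumption 1.** *Each $F_j$ is convex, nondecreasing, and 1-Lipschitz in the sup norm.*

**Assumption 2.** *Either $F$ is a sup-norm contraction, or it is triangular, meaning that $F_j(z)$ depends only on $z_1,\dots,z_{j-1}$.*

In both cases, iterating $F$ converges to a unique fixed point $x=x(F)$. Finite-horizon problems are triangular.

**Assumption 3.** *$F(0)\ge0$ and $x\le B\mathbf 1$ for a public $B>0$. In particular, $x\in[0,B]^n$.*

**Definition 1.** *Let*

$$d(F,F')=\sum_j\max_{z\in[0,B]^n}|F_j(z)-F_j'(z)|.$$

*A mechanism $\mathcal M$ is $\epsilon$-private if $\Pr[\mathcal M(F)\in\mathcal O]\le e^{\epsilon d(F,F')}\Pr[\mathcal M(F')\in\mathcal O]$ for all $F,F'$ and all events $\mathcal O$.*

If neighboring data sets give $d(F,F')\le\Delta$, then an $(\epsilon/\Delta)$-private mechanism is $\epsilon$-DP in the usual sense.

**Definition 2.** *The local modulus of $F$ at radius $\rho$ is*

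$$\Psi_F(\rho)=\max_i\,\big[x_i(F+\rho e_i)-x_i(F)\big].$$

This is the most that a value can gain from a bonus $\rho$ on its own reward. For triangular $F$ it equals $\rho$.

Call a matrix $P$ *transient* if it is nonnegative, has row sums at most one, and has spectral radius below one. Then $G=(I-P)^{-1}$ counts the expected visits of a Markov chain that eventually dies. Hence $G\ge I$ entrywise and $G_{ji}\le G_{ii}$. Under Assumptions 1 and 2, any matrix whose $j$th row is a subgradient of $F_j$, for every $j$, is transient. So is any nonnegative matrix that is entrywise smaller.

## 4 Differentially Private Value Functions

### 4.1 Algorithm

Fix $\epsilon>0$ and a failure probability $\beta\in(0,1)$. Set

$$M=\lceil\epsilon B\rceil,\quad h=B/M,\quad K=\lfloor\log_2n\rfloor+1,\quad J=\lceil\log_2(2nM^2)\rceil,$$

$$\theta=\frac{\epsilon}{5KJ},\quad b=\frac1\theta\ln\frac{4nM^2KJ}{\beta},\quad \rho=100\,bJK^2 .$$

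Then $h\le1/\epsilon\le b$. With $\Lambda=\ln(2n(1+\epsilon B)/\beta)$, we have $\rho=O(\Lambda^6/\epsilon)$.

The algorithm keeps a public vector $y\in[0,B]^n$, intended as a lower bound on $x$. Write $Z_y=\{z:y\le z\le B\mathbf 1\}$. The Bellman defect of $z$ is

$$\delta(z)=(F(z)-z)_+,\qquad D(z)=\sum_j\delta_j(z).$$

Each round has an integer $m$ and a public starting vector $y^\circ$. Let $\omega(z)$ be the sum of the $m$ largest entries of $z-y^\circ$. For a capacity $\kappa>0$, define

$$U(\kappa,y)=\min_{z\in Z_y}\big[\omega(z)+\kappa D(z)\big].\tag{2}$$

A *candidate* is a pair $\lambda\in\{0,1/M,\dots,1\}^n$, $u\in\{0,h,\dots,B\}^n$ with $u_j=0$ whenever $\lambda_j=0$. Let $k$ be the number of nonzero $\lambda_j$, and let $E(z)=\sum_j\lambda_j(u_j-z_j)_+$. The score of the candidate is

$$q=\Gamma-2\Pi-3bk,\tag{3}$$

where

$$\Gamma=\min_{z\in Z_y}\Big[\frac{\omega(z)}\kappa+\frac{D(z)}2+E(z)\Big],\qquad \Pi=\max_{z\in Z_y}\big[E(z)-D(z)\big].$$

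> **Algorithm 1. Private Release of a Bellman Fixed Point**
>
> **Input:** $F$. **Parameters:** $n,B,\epsilon,\beta$. **Initialize:** $y=0$.
>
> For $m=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots,1$, set $y^\circ=y$ and $\kappa=mM$, and repeat the following $J$ times.
>
> 1. Draw a candidate $(\lambda,u)$ with probability proportional to $e^{\theta q}$.
> 2. For each $j$ with $\lambda_j>0$, set $y_j\leftarrow\max\{y_j,\ u_j-2b/\lambda_j\}$.
> 3. Set $\kappa\leftarrow\kappa/2$.
>
> **Output:** $y$.

*Idea of the design.* The dual of (2) routes $m$ units of flow along a policy. The flow may stop anywhere and collect $y$, and no coordinate may carry more than $\kappa$. If $y\le x$, then $U$ equals $\omega(x)$ for large $\kappa$ and is close to $\omega(y)$ for small $\kappa$. To halve $\kappa$ without losing value, it suffices to publish values at a few congested coordinates. Their number scales as $1/\kappa$, while the sensitivity of $U$ is $\kappa$, so these two factors cancel. The term $\Pi$ penalizes published values that are too high.

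### 4.2 Privacy and Utility Analysis

**Theorem 1.** *Algorithm 1 is $\epsilon$-private. Under Assumptions 1–3, with probability at least $1-\beta$ its output satisfies*

$$0\le x_j-y_j\le\tfrac12\Psi_F(\rho)\quad\text{for all }j,\qquad\text{where }\rho=O(\Lambda^6/\epsilon).$$

**Remark 1.** The algorithm is not told $\Psi_F$. For (1), take $B=1/(1-\gamma)$ and run it with parameter $\epsilon/c_{\max}$. This is $\epsilon$-DP for a change of one entry in one worker's reward table. Let $V$ be the largest expected discounted number of visits to a pair $(s,a)$, starting from that pair, under any policy. Evaluating the policy that is optimal after the bonus gives $\Psi_F(\rho)\le V\rho$. So all of $Q^*$ is released with error $\tilde O(Vc_{\max}/\epsilon)$. The horizon enters polynomially only through returns to the same pair.

The proof rests on five lemmas. Throughout, $\Psi=\Psi_F(\rho)$. We will use twice that

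$$D(z\wedge x)\le D(z).\tag{4}$$

Indeed, if $z_j\le x_j$, monotonicity gives $\delta_j(z\wedge x)\le\delta_j(z)$. Otherwise $F_j(z\wedge x)\le x_j$, so $\delta_j(z\wedge x)=0$.

The first lemma says that a flow which visits a coordinate often must either be large or lose value.

**Lemma 1.** *Let $\ell$ be an affine map with transient linear part $P$, such that $\ell(z)\le F(z)$ for all $z\ge x$. Put $\sigma=x-\ell(x)\ge0$. If $f\ge0$, $\pi\ge0$ and $f^\top(I-P)\le\pi e_i^\top$, then*

$$\rho f_i\le\Psi\pi+\sigma^\top f .$$

*Moreover, $\Psi\ge\rho$, and $x-z\le(\Psi/\rho)D(z)\mathbf 1$ for every $z$.*

**Proof.** Let $x'=x(F+\rho e_i)$ and $\zeta=x'-x$. Iterating $F+\rho e_i$ from $x$ shows $\zeta\ge0$. From $x'\ge\ell(x')+\rho e_i$ we get $(I-P)\zeta\ge\rho e_i-\sigma$. Therefore

$$\rho f_i-\sigma^\top f\le f^\top(I-P)\zeta\le\pi\zeta_i\le\pi\Psi .$$

Now let $P$ be a subgradient matrix at $x$ and $\ell(z)=x+P(z-x)$. Then $\sigma=0$, and $\ell\le F$ everywhere. Taking $f^\top=e_i^\top G$ and $\pi=1$ gives $1\le G_{ii}\le\Psi/\rho$. Finally, $(I-P)(x-z)=\ell(z)-z\le\delta(z)$, so $x-z\le G\delta(z)\le(\Psi/\rho)D(z)\mathbf 1$. □

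**Lemma 2.** *Let $\ell,P,\sigma$ be as in Lemma 1. Let $w\ge0$ have total mass at most $m$, and put $g^\top=w^\top G$. For every $\kappa>0$ there are $g',\mu\ge0$ with*

$$w^\top=g'^\top(I-P)+\mu^\top,\qquad g'\le\tfrac\kappa2\mathbf 1,\qquad |\operatorname{supp}\mu|\le\frac{2(\Psi mK+\sigma^\top g)}{\rho\kappa}.$$

**Proof.** Run the chain $P$ from the initial measure $w$. For a set $L$ of coordinates, let $g^L_j$ be the $w$-weighted expected number of visits to $j$ strictly before the first visit to $L$. Let $\mu^L_j$ be the mass of the paths that first enter $L$ at $j$. Then $g^\emptyset=g$, the vector $g^L$ decreases as $L$ grows, and conservation of mass gives

$$w^\top=(g^L)^\top(I-P)+(\mu^L)^\top.\tag{5}$$

Call $j$ *heavy* if $g^L_j>\kappa/2$. Members of $L$ are not heavy. Starting from $L=\emptyset$, add a uniformly random heavy coordinate until none remains.

Consider a step that adds $i$. Let $L'=L\cup\{i\}$, $f=g^L-g^{L'}\ge0$ and $\pi=\mu_i^{L'}$. The mass absorbed at each old member of $L$ can only decrease. Hence (5) gives $f^\top(I-P)\le\pi e_i^\top$. Since $f_i>\kappa/2$, Lemma 1 gives $\rho\kappa/2\le\Psi\pi+\sigma^\top f$. The vectors $f$ of all steps sum to at most $g$, so the final set satisfies

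$$|L|\,\rho\kappa/2\le\Psi\sum_{\text{steps}}\pi+\sigma^\top g.\tag{6}$$

To bound the sum, fix a path. Let $\nu$ be the number of distinct heavy coordinates that it visits before $L$. This number never increases. The path contributes to $\pi$ exactly when the chosen coordinate is one of these $\nu$. In that case the chosen coordinate has a uniform rank in the order of first visits, and $\nu$ drops below that rank.

The harmonic numbers satisfy $\frac1\nu\sum_{r=0}^{\nu-1}H_r=H_\nu-1$. So $H_\nu$ plus the number of contributions so far is a supermartingale. The path therefore contributes at most $H_n\le K$ times in expectation.

Integrating over paths gives $\mathbb E\sum\pi\le mK$. Choose an outcome with $\sum\pi\le mK$, and take $g'=g^L$ and $\mu=\mu^L$. The claim follows from (5) and (6). □

For $0\le y\le x$, define

$$X(\kappa,y)=\Psi mK+\omega(x)-U(\kappa,y).$$

**Lemma 3.** *Let $0\le y\le x$. There are an integer $0\le k^*\le2X(\kappa,y)/(\rho\kappa)$ and a candidate with score*

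$$q^*\ge U(\kappa,y)/\kappa-5bk^*.$$

*If $k^*=0$, then $U(\kappa/2,y)\ge U(\kappa,y)$.*

**Proof.** Write $U=U(\kappa,y)$ and let $z^*$ attain (2). By (4) and the monotonicity of $\omega$, the point $z^*$ minimizes the convex function $\omega+\kappa D$ over all $z\ge y$.

The optimality conditions give a subgradient $w^0$ of $\omega$ at $z^*$, a subgradient matrix $P^0$ of $F$ at $z^*$, and vectors $g\in[0,\kappa]^n$ and $\xi\ge0$, such that

$$g+\xi=w^0+(P^0)^\top g,\qquad g^\top(F(z^*)-z^*)=\kappa D(z^*),$$

and $\xi_j=0$ whenever $z_j^*>y_j$. Here $w^0\ge0$ has total mass $m$.

Let $T$ be diagonal, with $T_{jj}=g_j/(g_j+\xi_j)$ if $\xi_j>0$ and $T_{jj}=1$ otherwise. Put $w=Tw^0$ and $P=P^0T$. Then $P$ is transient and $g=w+P^\top g$, that is, $g^\top=w^\top G$. For $z\ge y$ we have $T(z-z^*)\le z-z^*$. Consequently, for $z\ge y$,

$$\omega(z)\ge\omega(z^*)+w^\top(z-z^*),\qquad F(z)\ge\ell(z):=F(z^*)+P(z-z^*).$$

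Let $v$ be the fixed point of $\ell$, so that $(I-P)(v-z)=\ell(z)-z$ for all $z$. Taking $z=z^*$ shows $U=\omega(z^*)+w^\top(v-z^*)$. Thus, for all $z\ge y$,

$$(I-P)(v-z)\le\delta(z),\qquad \omega(z)\ge U-w^\top(v-z).\tag{7}$$

Let $\sigma=x-\ell(x)$. Then $x-v=G\sigma\ge0$. By (7) at $z=x$,

$$\sigma^\top g=w^\top(x-v)\le\omega(x)-U .$$

Lemma 2 now gives $g'$ and $\mu$ with $k^*:=|\operatorname{supp}\mu|\le2X(\kappa,y)/(\rho\kappa)$.

We have $\mu^\top G=(g-g')^\top\le\kappa\mathbf 1^\top$, and hence $\mu\le\kappa\mathbf 1$. Also, (7) gives $(v-z)_+\le G\delta(z)$. Therefore, for $z\in Z_y$,

$$\mu^\top(v-z)_+\le\kappa D(z).\tag{8}$$

Substituting $w^\top=g'^\top(I-P)+\mu^\top$ into (7) gives

$$\omega(z)+\tfrac\kappa2D(z)+\mu^\top(v-z)_+\ge U.\tag{9}$$

If $k^*=0$, then (9) proves the last claim of the lemma.

Obtain $\lambda$ by rounding $\mu/\kappa$ down to multiples of $1/M$. On the support of $\lambda$, obtain $u$ by rounding $v_+$ down to multiples of $h$. Since $v\le x\le B\mathbf 1$, this is a candidate, and on $Z_y$

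$$\kappa^{-1}\mu^\top(v-z)_+-2hk^*\le E(z)\le\kappa^{-1}\mu^\top(v-z)_+ .$$

By (8), $\Pi\le0$. By (9), $\Gamma\ge U/\kappa-2hk^*$. As $h\le b$, the score is at least $U/\kappa-5bk^*$. □

**Lemma 4.** *Let $0\le y\le x$, and let $y^+$ be the result of steps 1 and 2. With probability at least $1-\beta/(KJ)$,*

$$y^+\le x\qquad\text{and}\qquad X(\kappa/2,y^+)\le(1+12b/\rho)\,X(\kappa,y).$$

**Proof.** We first bound the probability of overshooting. By (4), the maximum defining $\Pi$ may be restricted to $y\le z\le x$. Suppose $u_j$ is lowered by $t$ and stays at least $x_j$. Then $\Pi$ falls by exactly $\lambda_jt$, and $\Gamma$ falls by at most $\lambda_jt$. So the score rises by at least $\lambda_jt$.

The event $y_j^+>x_j$ requires $\lambda_j>0$ and $u_j>x_j+2b/\lambda_j$. For such a candidate, lower $u_j$ by $t=h\lceil b/(\lambda_jh)\rceil$, which satisfies $b\le\lambda_jt\le2b$. This map is injective, yields a candidate, and raises the score by at least $b$. Hence $\Pr[y_j^+>x_j]\le e^{-\theta b}$.

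Next, summing over all candidates gives

$$\sum e^{-\theta bk}=\big(1+M(M+1)e^{-\theta b}\big)^n\le e .$$

A candidate with $q+bk<q^*-b$ is drawn with probability at most $e^{-\theta b(k+1)}$. The total probability of either failure is therefore at most $(n+e)e^{-\theta b}\le\beta/(KJ)$. Outside this event, $y^+\le x$ and $q+bk\ge q^*-b$.

On $Z_{y^+}\subseteq Z_y$ we have $E(z)\le2bk$. Also $\Pi\ge0$, as is seen at $z=x$. Thus

$$U(\kappa/2,y^+)/\kappa\ \ge\ \Gamma-2bk\ \ge\ q+bk\ \ge\ U(\kappa,y)/\kappa-5bk^*-b .$$

If $k^*\ge1$, this gives $U(\kappa/2,y^+)\ge U(\kappa,y)-6\kappa bk^*$. If $k^*=0$, the same inequality follows from Lemma 3 and $y^+\ge y$. Finally, $6\kappa bk^*\le12bX(\kappa,y)/\rho$. □

**Lemma 5.** *Let $y^\circ\le y\le x$, $\tau\ge0$ and $\eta>0$. Suppose that at most $m$ coordinates have $x_j-y^\circ_j>\tau$, and that $\omega(x)-\omega(y)\le m\eta$. Then at most $\lfloor m/2\rfloor$ coordinates have $x_j-y_j>\tau+2\eta$.*

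**Proof.** Let $S=\{j:x_j-y_j^\circ>\tau\}$, and let $I$ be a set of $m$ coordinates attaining $\omega(y)$. Choose a set $I'$ of size $m$ with $S\subseteq I'\subseteq S\cup I$. Then $|I\setminus I'|=|S\setminus I|$, and $y_j-y_j^\circ\le\tau$ on $I\setminus I'$. Hence

$$m\eta\ge\sum_{I'}(x_j-y_j^\circ)-\sum_I(y_j-y_j^\circ)\ge\sum_{S\cap I}(x_j-y_j)+\sum_{S\setminus I}(x_j-y_j^\circ-\tau).$$

All terms on the right are nonnegative. A coordinate with $x_j-y_j>\tau+2\eta$ lies in $S$ and contributes more than $2\eta$. □

**Proof of Theorem 1.** *Privacy.* Fix the earlier draws. Replacing $F$ by $F'$ changes $D$ by at most $d=d(F,F')$ on $[0,B]^n$. Each score therefore changes by at most $5d/2$, and each probability by a factor of at most $e^{5\theta d}$. Over $KJ$ draws the factor is at most $e^{\epsilon d}$. This argument needs only the continuity of $F$ and $F'$.

*Utility.* With probability at least $1-\beta$, the conclusion of Lemma 4 holds at every draw. Then $0\le y\le x$ throughout. If $\Psi\ge2B$, nothing more is needed, so assume $\Psi<2B$. Then $\Psi/\rho\le\epsilon B\le M$.

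Consider one round. By Lemma 1, $\omega(x)\le\omega(z)+mM\,D(z)$ for every $z$. So $X\le\Psi mK$ at the start of the round. Since $12bJ/\rho=0.12/K^2$, at its end

$$\omega(x)-U(\kappa,y)\le\Psi mK\big(e^{0.12/K^2}-1\big)\le0.24\,\Psi m/K .$$

At that point $\kappa=mM2^{-J}$. Since $F(y)\le x$, we have $D(y)\le nB$. Taking $z=y$ in (2) and using $\Psi\ge\rho$,

$$U(\kappa,y)-\omega(y)\le\kappa nB\le mh\le mb\le0.01\,\Psi m/K .$$

Thus $\omega(x)-\omega(y)\le m\eta$ with $\eta=\Psi/(4K)$.

By Lemma 5 and induction, after $i$ rounds at most $\lfloor n/2^i\rfloor$ coordinates have $x_j-y_j>2\eta i$. After $K$ rounds there are none, and $2\eta K=\Psi/2$. □

## 5 Differentially Private Federated Learning of Values

### 5.1 Continual Release

A learning algorithm is a triangular operator whose components arrive over time. Each estimate must be published before later components are known.

**Theorem 2.** *For triangular $F$, there is an $\epsilon$-private mechanism that outputs $\hat x_j$ on receiving $F_j$. Under Assumptions 1 and 3, with probability at least $1-\beta$,*

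$$0\le x_j-\hat x_j\le O(\Lambda^8/\epsilon)\quad\text{for all }j.$$

**Proof.** Let $j^-$ be $j$ with its lowest nonzero binary digit removed. We build $Y^{(j)}\in[0,B]^j$ by appending a block to $Y^{(j^-)}$, where $Y^{(0)}$ is empty. To obtain the block, freeze the first $j^-$ arguments of $F_{j^-+1},\dots,F_j$ at $Y^{(j^-)}$. Run Algorithm 1 on the resulting operator with parameters $\epsilon/K$ and $\beta/n$. Output $\hat x_j=Y_j^{(j)}$.

Fix all earlier block outputs. The log-likelihood ratio of one call is at most $\epsilon/K$ times the part of $d(F,F')$ that comes from its block. Each index lies in at most $K$ blocks, so the mechanism is $\epsilon$-private.

Suppose $Y^{(j^-)}$ lies below the first $j^-$ coordinates of $x$ and within distance $t$ of them. By induction along the block, using Assumptions 1 and 3, the block's fixed point is nonnegative, lies below $x$, and is within $t$ of it. So Theorem 1 applies. The block is triangular, so its modulus equals the radius. The call therefore adds a one-sided error $O(K\Lambda^6/\epsilon)$.

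Each $Y^{(j)}$ consists of at most $K$ blocks. A union bound over the $n$ calls finishes the argument. □

### 5.2 Federated Q-Learning

Let $B=1/(1-\gamma)$. The initial table $Q_0$, with entries in $[0,B]$, and the step-sizes $0\le\alpha_t\le\alpha\le1$ are public. At time $t\le T$, worker $i$ reports a transition $(s_t^i,a_t^i,r_t^i,\bar s_t^i)$ with $r_t^i\in[0,1]$. Averaging the local updates gives

$$Q_t(s,a)=Q_{t-1}(s,a)+\alpha_t\!\!\sum_{i:(s_t^i,a_t^i)=(s,a)}\!\!c^i\Big[r_t^i+\gamma\max_{a'}Q_{t-1}(\bar s_t^i,a')-Q_{t-1}(s,a)\Big].\tag{10}$$

To protect one reward, put $\Delta=\alpha c_{\max}$. To protect one entire transition, put $\Delta=2\alpha c_{\max}B$.

**Theorem 3.** *The master can broadcast a table $\hat Q_t$ at every time $t\le T$ so that the whole transcript is $\epsilon$-DP. For every data sequence, with probability at least $1-\beta$,*

$$\max_{t\le T}\|\hat Q_t-Q_t\|_\infty=O\Big(\frac\Delta\epsilon\,\ln^8\frac{2T|\mathcal S||\mathcal A|(1+\epsilon B/\Delta)}{\beta}\Big).$$

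**Proof.** View (10) as a triangular operator with coordinates $(t,s,a)$. Each component is a nonnegative constant plus a nonnegative combination, of total weight at most one, of earlier coordinates and their maxima. All iterates lie in $[0,B]$. So Assumptions 1–3 hold.

Changing a reward shifts one component by at most $\alpha c_{\max}$. Changing a transition removes one bracket of (10) and inserts another, and each bracket lies in $[-B,B]$ on the box. In both cases $d(F,F')\le\Delta$. Apply Theorem 2 with parameter $\epsilon/\Delta$. □

**Remark 2.** No mixing or coverage condition is used. Any sup-norm finite-time bound for (10) therefore holds for the private tables after adding this one term, which is linear in the step-size up to logarithms.

### 5.3 An Efficient Algorithm for TD Learning

Suppose there is one action and all workers observe the same public trajectory. This is the setting of [1] with tabular features and $\lambda=0$.

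**Theorem 4.** *In this setting, let $K=\lfloor\log_2T\rfloor+1$. All iterates can be continually released, with $\epsilon$-DP for one reward, in $O(TK^2)$ arithmetic operations. With probability at least $1-\beta$, the maximum error is at most $2\alpha c_{\max}K^4\ln(TK/\beta)/\epsilon$.*

**Proof.** Let $x_t$ be the one table entry written at time $t$. Then $x=Px+r$. Here $P$ is public, transient and strictly lower triangular, with at most two nonzero entries per row. Neighboring data change $r$ by at most $\Delta=\alpha c_{\max}$ in $\ell_1$.

Use the blocks of Theorem 2. In a block of length $n$, replace Algorithm 1 by the following stages $i=1,\dots,K$. Let $L$ be the set of coordinates of the block that already have estimates, initially empty.

1. Start with $C=\emptyset$ and scan the block's coordinates outside $L$ in decreasing order. Compute $\varphi_j=1+\sum_{l>j,\ l\notin L\cup C}\varphi_lP_{lj}$, and add $j$ to $C$ if $\varphi_j>n2^{-i}$.
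2. Solve the recursion with the coordinates in $L$ frozen at their estimates.
3. Estimate each coordinate in $C$ by its computed value plus independent Laplace noise of scale $2\Delta K^2/\epsilon$. Add $C$ to $L$.

The sets $L$ and $C$ depend only on $P$. Let $\bar P$ be the restriction of $P$ to the block's coordinates outside $L$, and let $G=(I-\bar P)^{-1}$.

At the start of stage $i$, the column sums of $G$ are at most $n2^{1-i}$. For $i=1$ this holds because all entries are at most one. For later stages, the column sums are the numbers $\varphi_j$, $j\notin C$, of the preceding stage.

Conservation of mass gives

$$\mathbf 1^\top=\sum_{j\notin C}\varphi_je_j^\top(I-\bar P)+\sum_{j\in C}\varphi_je_j^\top .$$

Multiplying by $G$ yields $\sum_{j\in C}\varphi_jG_{jl}\le n2^{1-i}$. Hence $\sum_{j\in C}G_{jl}\le2$ for every $l$. So the vector perturbed in step 3 has $\ell_1$ sensitivity at most $2\Delta$, and each stage is $(\epsilon/K^2)$-DP. A reward takes part in at most $K^2$ stages, which proves privacy.

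Every coordinate receives an estimate, since $n2^{-K}<1$. There are at most $TK$ noise variables. With probability at least $1-\beta$, all are at most $2\Delta K^2\ln(TK/\beta)/\epsilon$ in absolute value. By nonexpansiveness, errors add over at most $K$ stages in each of at most $K$ blocks. A stage takes time linear in the length of its block, which gives the running time. □

## 6 Performance Evaluation

We evaluate the guarantees analytically, through two lower bounds and an example. The lower bounds use the standard two-point and packing arguments [7], [9].

**Theorem 5.**

*(1) For every $F$ satisfying Assumptions 1 and 2 and every $\rho>0$, there is a coordinate $i$ with the following property. No $\frac1{2\rho}$-private mechanism estimates coordinate $i$ of the fixed point with error below $\frac12\Psi_F(\rho)$, with probability at least $2/3$, on both $F$ and $F+\rho e_i$.*

*(2) In Theorem 3, let $|\mathcal S|\ge2$, $c^i=1/N$ and $\alpha_t=\alpha$. Suppose $k=\min\{N,\lfloor\ln(T/3)/\epsilon\rfloor\}\ge1$. For a suitable $Q_0$, no $\epsilon$-DP mechanism has maximum error below $k\Delta/4$ with probability at least $1/2$ on all data.*

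**Proof.** (1) Let $i$ attain the maximum in Definition 2. The two success events are disjoint, and the two operators are at distance $\rho$. Privacy would give $2/3\le e^{1/2}/3$, which is false.

(2) Let $Q_0(s_0,\cdot)=0$ and $Q_0(s_1,\cdot)=B$. In the base data, every transition is $(s_0,a,0,s_0)$. For each $t$, form a new data set by changing $k$ transitions at time $t$. Change them to $(s_0,a,1,s_0)$ for reward privacy, or to $(s_0,a,1,s_1)$ for transition privacy. The entry $(s_0,a)$ is then zero before time $t$ and at least $k\Delta/2$ at time $t$.

Let $\mathcal O_t$ be the event that the estimate of this entry first reaches $k\Delta/4$ at time $t$. Accuracy gives $\mathcal O_t$ probability at least $1/2$ on the changed data. On the base data it then has probability at least $e^{-\epsilon k}/2\ge3/(2T)$. This is impossible for $T$ disjoint events. □

*Instance optimality.* The error $\frac12\Psi_F(\rho)$ is the same in Theorems 1 and 5(1). Algorithm 1 attains it on all $n$ values with budget $\epsilon$. A competitor with budget $1/(2\rho)=\Omega(\epsilon/\Lambda^6)$ cannot improve on it, even if it reports one value and knows that the input is one of two given operators.

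*Comparison with reward perturbation.* Take a ring of $H\ge2$ states with $\gamma=1-1/H$. In each state, two actions move to the next state and pay $1/2$.

Adding Laplace noise of scale $c_{\max}/\epsilon$ to the team's rewards and then planning biases every state value upward by $3Hc_{\max}/(4\epsilon)$, because the planner picks the luckier action in each state. In contrast, $\Psi_F(\rho)=\rho/(1-\gamma^H)<1.6\rho$. So Algorithm 1 has error $\tilde O(c_{\max}/\epsilon)$.

Now add to each state a third action that stays put and pays zero. The worst-case sensitivity of a value to a reward, over all reward tables, becomes $H$. Yet $\Psi_F(\rho)$ is unchanged for $\rho\le1/2$, and in that range so is the bound of Theorem 1.

## 7 Conclusion

Up to logarithmic factors in the budget, the whole solution of a convex monotone Bellman equation is as easy to release privately as its most sensitive entry. The same holds for the whole learning curve of tabular federated Q-learning.

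The results assume a trusted master and protect single rewards or transitions. Larger changes are covered in proportion to the distance $d$. Algorithm 1 enumerates exponentially many candidates, and we have not optimized the logarithmic exponents. Two questions remain open: whether Theorem 1 can be achieved in polynomial time, and whether it extends to zero-sum games, whose Bellman operators are not convex.

## References

[1] Y. Zeng, Y. Lin, Y. Yang, and J. Liu, "Differentially private federated temporal difference learning," *IEEE Trans. Parallel Distrib. Syst.*, 2022, doi: 10.1109/TPDS.2021.3133898.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[3] B. Wang and N. Hegde, "Privacy-preserving Q-learning with functional noise in continuous spaces," in *Proc. NeurIPS*, 2019.

[4] A. Benvenuti *et al.*, "Differentially private reward functions in policy synthesis for Markov decision processes," 2023, *arXiv:2309.12476*.

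[5] B. Balle, M. Gomrokchi, and D. Precup, "Differentially private policy evaluation," in *Proc. ICML*, 2016.

[6] D. Qiao and Y.-X. Wang, "Offline reinforcement learning with differential privacy," 2022, *arXiv:2206.00810*.

[7] H. Asi and J. C. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," in *Proc. NeurIPS*, 2020.

[8] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *Proc. STOC*, 2007.

[9] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[10] A. Sealfon, "Shortest paths and distances with differential privacy," in *Proc. PODS*, 2016.

[11] A. Tofighi Mohammadi and J. B. Ebrahimi, "Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow," 2026, *arXiv:2612.43221*.

[12] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith, "Analyzing graphs with node differential privacy," in *Proc. TCC*, 2013.

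[13] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[14] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[15] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. FOCS*, 2010.

[16] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[17] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, vol. 14, no. 3, 2011.
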